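# Sharp Approximation Thresholds for Nonlinear Network Flows with Valves and Regulators under Common Potential Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a nomination a gas or water network can transport when its valves and pressure regulators may be set freely. The network is horizontal and has no compressors, all nodes share the same potential (pressure) bounds, and only regulators carry flow bounds. The potential loss in a pipe grows with the $r$-th power of the flow, for a fixed rational $r\ge 1$. We show that a single convex program, a flow conservation relaxation with all valves open, yields a physically feasible flow with at least $1-r^r/(r+1)^{r+1}$ times the throughput of the best setting. Achieving any better constant is NP-hard. For gas this threshold is $23/27$. If the algorithm may widen the potential range by a fixed factor $\Lambda\ge1$, the unavoidable loss is divided by exactly $\Lambda$. Unless P = NP, the same program is also an optimal approximation algorithm for networks without any flow bounds, and for such networks with a single entry. In the last case the worst-case loss for gas is $1/(1+2e^{15/8})$, about 7.1 percent.

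**Keywords:** Nonlinear Network Flow; Relaxations; Approximation Algorithms; Braess's Paradox.

## 1 Introduction

The operator of a transmission network receives a nomination, that is, an amount of flow for each entry and each exit. Valves and regulators must then be set so that this flow is transported with all node potentials inside their bounds. For a network of pipes alone, the flow solves a convex program, as shown by Birkhoff and Diaz [4], Maugis [15] and Collins et al. [7]. Active elements turn the task into a nonconvex mixed-integer problem. Opening everything does not solve it, because an additional connection can be harmful. Ayala and Blumsack [2] discuss this form of Braess's paradox for gas networks.

Fügenschuh and Humpola [10] branch on the active elements and treat each leaf of the search tree by a relaxation. They put slack either on the variable bounds (domain relaxation), on flow conservation, or on the coupling of potentials and flows. The first two relaxations decide the feasibility of a leaf, and the first was faster in their experiments. The number of leaves, however, is exponential. We ask what a relaxation guarantees for the whole problem, and whether any efficient method can guarantee more.

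Several complexity results are known. Groß et al. [12] solve the maximum flow problem for passive networks with one entry and one exit, and prove it NP-hard once switches are present. Lehmann et al. [14] rule out constant approximation factors for line switching in linear power networks with line capacities and minimum demands. Misra et al. [16] give a biconvex formulation and a mixed-integer convex relaxation for maximizing throughput under potential bounds. Börner et al. [5] derive cutting planes for network design with one common potential interval and uncapacitated pipes, two assumptions that we share. Calvert and Keady [6] show that for a common power law, higher conductivities never increase the dissipated power. We are not aware of an earlier constant-factor guarantee for the throughput of switchable networks of arbitrary topology with many entries and exits.

We determine the best guarantee for horizontal networks of pipes, valves and regulators with common potential bounds, in which only regulators have flow bounds. The algorithm opens all valves and solves a flow conservation relaxation. The result satisfies the physical laws and all bounds for a curtailed nomination. In a gas network it loses at most $4/27$ of the throughput of the best setting. No polynomial algorithm can guarantee a smaller constant loss unless P = NP, even if the full nomination is known to be feasible.

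We then combine this relaxation with a domain relaxation. If the potential range may be widened by a fixed factor $\Lambda\ge1$, the best possible loss for gas is $4/(27\Lambda)$. For networks with one entry and no flow bounds we obtain another closed formula, which decays exponentially in $\Lambda$. For several entries and no flow bounds the algorithm is again optimal. In this case we only enclose the constant, which for gas and $\Lambda=1$ lies between $0.1464$ and $0.1482$.

The theory of selfish routing is the model for these results. Our general upper bound uses a variational inequality in the manner of Correa et al. [8]. Its constant is the one in Roughgarden's price of anarchy formula [17], evaluated at the reciprocal exponent. Roughgarden [18] also proved that keeping all roads is an optimal approximation algorithm in traffic network design. His reductions rely on directed arcs, whereas pipes and valves conduct both ways. We instead reduce the worst cases to one-dimensional objects, called ladders, and build a device that forces different streams to almost the same potential unless a given formula is satisfiable.

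Sections 2 and 3 contain the tools and the model. Section 4 proves the guarantee, Section 5 determines the worst cases, and Section 6 proves the matching hardness. Section 7 gives a weaker guarantee for compressors and overlapping individual bounds, and shows that arbitrary individual bounds admit no constant factor unless P = NP.

## 2 Mathematical Background

Throughout, $r\ge1$ is a fixed rational number, and
$$\theta:=\frac r{r+1},\qquad c_r:=\theta^r(1-\theta)=\frac{r^r}{(r+1)^{r+1}}.$$
The function $x\mapsto x^r(y-x)$ on $x\ge0$ is largest at $x=\theta y$. Hence
$$x^r(y-x)\le c_r\,y^{r+1}\qquad\forall\,x,y\ge0.\tag{2.1}$$

### 2.1 Flow Decomposition

Let $G=(V,E)$ be a directed graph, possibly with parallel arcs. For $x\in\mathbb R^E$ and $U\subseteq V$ we write $\partial x(U)$ for the net outflow from $U$. Every such $x$ is a sum of positively weighted simple paths and cycles that traverse each arc $e$ only in the direction given by the sign of $x_e$ (see [1]). The paths lead from nodes with positive net outflow to nodes with negative net outflow. The sum of the paths alone is called the *path part* of $x$. It has the same net outflows as $x$, and on each arc it lies between $0$ and $x_e$.

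### 2.2 Convex Programming

Consider a differentiable convex function that is minimized over a product of closed intervals subject to linear equations. At any optimal solution $x$, the Karush-Kuhn-Tucker (KKT) conditions provide multipliers for the equations such that the Lagrangian $L$ satisfies $\frac{\partial L}{\partial x_i}\cdot(t-x_i)\ge0$ for all $t$ in the interval of $x_i$.

A convex function that can be evaluated to any precision in polynomial time can be minimized over an explicitly given rational polytope up to an error $\xi$, in time polynomial in the input length and $\log(1/\xi)$. We refer to Grötschel et al. [13].

## 3 Transmission Networks with Valves and Regulators

### 3.1 Network Elements

An arc $e=(v,w)$ has a flow $q_e$, a potential difference $\tau_e:=\pi_v-\pi_w$, and a constant $\alpha_e\ge0$. We set $\Phi_e(t):=\alpha_e t|t|^{r-1}$ and call the arc *frictionless* if $\alpha_e=0$. The usual exponents are $r=2$ for gas, $r=1.852$ for water and $r=1$ for linear electrical networks. There are three types of arcs:
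$$\text{pipe }(\alpha_e>0):\quad \tau_e=\Phi_e(q_e),\tag{3.1a}$$
$$\text{valve}:\quad q_e=0\ \text{ or }\ \tau_e=\Phi_e(q_e),\tag{3.1b}$$
$$\text{regulator}:\quad q_e=0\ \text{ or }\ \tau_e\ge\Phi_e(q_e).\tag{3.1c}$$
The first alternative describes a closed element. A valve with $\alpha_e>0$ is a pipe that can be shut off. The flow must lie in an interval $Q_e$, which is $\mathbb R$ for pipes and valves. For a regulator it is either $[0,\infty)$ or $[0,\overline q_e]$ with a *flow bound* $\overline q_e>0$.

### 3.2 The Model

A nomination is a vector $s\in\mathbb R^V$ with sum zero. The entries are $V^+:=\{v:s_v>0\}$, the exits are $V^-:=\{v:s_v<0\}$, and $S:=\sum_{v\in V^+}s_v$. We regard the nomination as part of the network. For $\Lambda>0$ consider the constraints
$$\partial q(\{v\})=d_v\qquad\forall\,v\in V,\tag{3.2a}$$
$$\min\{0,s_v\}\le d_v\le\max\{0,s_v\}\qquad\forall\,v\in V,\tag{3.2b}$$
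$$q_e\in Q_e\qquad\forall\,e\in E,\tag{3.2c}$$
$$0\le\pi_v\le\Lambda\qquad\forall\,v\in V.\tag{3.2d}$$
A *flow* is a pair $(q,d)$ satisfying the linear constraints (3.2a)–(3.2c). Its *throughput* is $T(d):=\sum_{v\in V^+}d_v$. A *state of range* $\Lambda$ is a triple $(q,d,\pi)$ satisfying (3.1) and (3.2). Let $T^*(\Lambda)$ be the supremum of the throughput over all such states.

By shifting the potentials and scaling the $\alpha_e$, we assume that the true bounds are $0$ and $1$. The *throughput problem* asks for $T^*(1)$. A feasible nomination has $T^*(1)=S$.

The quantity $\|s-d\|_1=2(S-T(d))$ is the total slack in flow conservation. A value $\Lambda>1$ is a domain relaxation. It can also be read as a relative slack in the coupling constraints, because it has the same effect as dividing all $\alpha_e$ by $\Lambda$.

**Lemma 1.** *In a state of range $\Lambda$, the potential falls by at least $\alpha_e|q_e|^r$ in flow direction on every arc with $q_e\neq0$. Moreover,*
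$$\sum_{e\in E}\alpha_e|q_e|^{r+1}\le\Lambda\,T(d).$$

Proof: The first claim follows from (3.1). It gives $\sum_e\alpha_e|q_e|^{r+1}\le\sum_e\tau_eq_e=\sum_v\pi_vd_v\le\Lambda T(d)$. □

## 4 Relaxation of Flow Conservation in the Open Network

We call a state *open* if
$$(\tau_e-\Phi_e(q_e))(t-q_e)\le0\qquad\forall\,e\in E,\ t\in Q_e.\tag{4.1}$$
Condition (4.1) implies (3.1). It says that all valves are open, that a regulator closes only to prevent backflow, and that it throttles only at its flow bound. Let $T^o(\Lambda)$ be the supremum of the throughput over the open states of range $\Lambda$.

A state of range $\Lambda$ is *complementary* if terminals are curtailed only at the potential bounds:
$$v\in V^+,\ d_v<s_v\ \Rightarrow\ \pi_v=\Lambda,\qquad\quad v\in V^-,\ d_v>s_v\ \Rightarrow\ \pi_v=0.\tag{4.2}$$

### 4.1 Existence and Computation of a Solution

Consider the convex program
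$$\min\ \sum_{e\in E}\frac{\alpha_e}{r+1}|q_e|^{r+1}-\Lambda\,T(d)\quad\text{s.t. }(q,d)\text{ is a flow.}\tag{4.3}$$
This is the program of [10, Section 6.1], with the slack restricted to curtailments and with (3.2c) as a hard constraint. Similar programs describe pressure-dependent demands in water networks, see Deuerlein et al. [9].

**Lemma 2.** *Problem* (4.3) *has an optimal solution, and every optimal solution extends to an open complementary state of range $\Lambda$. For rational data, a point within distance $\varepsilon$ of an optimal solution can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

Proof: Passing to the path part does not increase the objective and ensures $|q_e|\le S$. So the minimum is attained by compactness.

Let $(q,d)$ be optimal, and let $\mu_v$ be the KKT multiplier of $d_v-\partial q(\{v\})=0$. The conditions for $q$ state that (4.1) holds for the potentials $\mu$. At an entry, the conditions for $d$ give $\mu_v\le\Lambda$ if $d_v>0$, and $\mu_v\ge\Lambda$ if $d_v<s_v$. At an exit they give $\mu_v\ge0$ if $d_v<0$, and $\mu_v\le0$ if $d_v>s_v$.

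Let $\pi_v$ be the projection of $\mu_v$ onto $[0,\Lambda]$. Then (3.2d) and (4.2) hold, and it remains to check (4.1). Taking $t=0$ in (4.1) shows that $\mu$ does not increase in flow direction. Thus $\mu$ lies in $[0,\Lambda]$ on each path of a decomposition of $q$, and it is constant on each cycle. Hence the projection preserves the potential difference of every arc with $q_e\ne0$. If $q_e=0$, then (4.1) reads $\tau_e=0$ or, for a regulator, $\tau_e\le0$. The projection preserves both relations.

For the last claim, compute a flow $(\tilde q,\tilde d)$ with $|\tilde q_e|\le S$ whose objective value is within $\xi$ of the minimum. Let $(q,d)$ be optimal with $|q_e|\le S$. The midpoint of the two is a flow. Clarkson's inequality $|\frac{a+b}2|^p+|\frac{a-b}2|^p\le\frac12(|a|^p+|b|^p)$ with $p=r+1\ge2$ therefore yields
$$\sum_{e\in E}\frac{\alpha_e}{r+1}\Big|\frac{\tilde q_e-q_e}2\Big|^{r+1}\le\frac\xi2.$$
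This controls the difference of the sums in (4.3), and hence also the difference of the throughputs. So a $\xi$ of polynomial encoding length achieves
$$|T(\tilde d)-T(d)|+\sum_{e:\,\alpha_e>0}|\tilde q_e-q_e|\le\varepsilon.\tag{4.4}$$
Add a super source, a super sink and a return arc that carries the throughput. Both flows become circulations. Decompose their difference into cycles, and add to $(q,d)$ those cycles that avoid the return arc and all arcs with $\alpha_e>0$. The result lies componentwise between the two flows and has the same objective value as $(q,d)$. It is therefore optimal. By (4.4), the other cycles have total weight at most $\varepsilon$. □

### 4.2 Cuts and Optimality

In the rest of this section, $(q,d,\pi)$ is an open complementary state of range $\Lambda$. The level sets of $\pi$ play the role of minimum cuts.

**Lemma 3.** *Let $0\le t<\Lambda$ and $U:=\{v:\pi_v>t\}$. Every flow $(q',d')$ satisfies*
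$$T(d')-T(d)\le\partial q'(U)-\partial q(U).$$

Proof: Summing (3.2a) over $U$ gives
$$T(d')=\partial q'(U)+\sum_{v\in V^+\setminus U}|d'_v|+\sum_{v\in V^-\cap U}|d'_v|,$$
and likewise for $(q,d)$. By (4.2), all nodes in the two sums have $|d_v|=|s_v|\ge|d'_v|$. □

The proof of the next theorem is a path comparison of the kind used for uniqueness and monotonicity in [10, 19].

**Theorem 1.** *Every open complementary state of range $\Lambda$ has throughput $T^o(\Lambda)$. In particular,* (4.3) *with $\Lambda=1$ solves the throughput problem exactly if all arcs are pipes.*

Proof: Suppose that an open state $(q',d',\pi')$ of range $\Lambda$ has $T(d')>T(d)$. Then $q'-q$ has positive net outflow from $V^+$. So its decomposition contains a path from an entry $v$ with $d'_v>d_v$ to an exit $w$ with $d'_w<d_w$. By (4.2), $\pi_v-\pi_w=\Lambda$.

Let $\epsilon_e=\pm1$ be the direction in which the path traverses $e$, so that $\epsilon_e(q'_e-q_e)>0$. Condition (4.1) for the two states gives
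$$\epsilon_e\tau_e\le\epsilon_e\Phi_e(q_e)\le\epsilon_e\Phi_e(q'_e)\le\epsilon_e\tau'_e.$$
The left-hand terms sum to $\Lambda>0$. Hence some arc of the path has $\alpha_e>0$, and on this arc the middle inequality is strict. It follows that $\pi'_v-\pi'_w>\Lambda$, a contradiction. □

### 4.3 Comparison with Arbitrary Settings

**Lemma 4.** *Every flow $(q',d')$ satisfies*
$$T^o(\Lambda)\ge T(d')-\frac{c_r}\Lambda\sum_{e\in E}\alpha_e|q'_e|^{r+1}.$$

Proof: For any $x\in\mathbb R^E$ we have $\int_0^\Lambda\partial x(\{v:\pi_v>t\})\,\mathrm dt=\sum_e\tau_ex_e$. We integrate Lemma 3 over $t$ and apply (4.1):
$$\Lambda\big(T(d')-T(d)\big)\le\sum_e\tau_e(q'_e-q_e)\le\sum_e\Phi_e(q_e)(q'_e-q_e)\le\sum_e\alpha_e|q_e|^r\big(|q'_e|-|q_e|\big).$$
The claim follows from (2.1). □

**Theorem 2.** *For every network as in Section 3 and every $\Lambda\ge1$,*
$$T^o(\Lambda)\ge\Big(1-\frac{c_r}\Lambda\Big)\,T^*(1).$$

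Proof: Apply Lemma 4 to the flow of an arbitrary state of range $1$. By Lemma 1, the sum in Lemma 4 is at most $T(d')$. □

New pipes can be regarded as valves with $\alpha_e>0$. So adding pipes to a gas network of pipes with common potential bounds never reduces its maximum throughput by more than the fraction $4/27$.

*Example 1.* Take two disjoint pipes with $\alpha_e=1$, each leading from an entry with $s_v=1$ to an exit with $s_v=-1$. Join the exit of the first pipe to the entry of the second by a frictionless valve. Closing the valve gives $T^*(1)=2$. With the valve open, the two pipes share the potential range. The potentials $1,\frac12,\frac12,0$ define an open complementary state, so $T^o(1)=1+2^{-1/r}$. For $r=1$ this meets the bound $3/4$ of Theorem 2.

## 5 Worst-Case Networks

We distinguish three classes of networks:

- $\mathcal N_1$ consists of all networks of Section 3.
- $\mathcal N_2$ consists of those in which no regulator has a flow bound.
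- $\mathcal N_3$ consists of the networks in $\mathcal N_2$ with exactly one entry.

Fix $\Lambda\ge1$. The worst-case loss of (4.3) on $\mathcal N_k$ is
$$\rho_k(\Lambda):=\sup\Big\{1-\frac{T^o(\Lambda)}{T^*(1)}\ :\ \text{networks in }\mathcal N_k\text{ with }T^*(1)>0\Big\}.$$

### 5.1 Ladders

A *ladder* has *layers* $i=1,\dots,n$ and *lanes* $j=1,\dots,m$. Lane $j$ has a weight $w_j>0$, a nonempty set $I_j$ of layers, and numbers $h_{ij}>0$ for $i\in I_j$ with $\sum_{i\in I_j}h_{ij}\le1$. One should think of a stream of size $w_j$ that loses the potential $h_{ij}$ in layer $i$. We set
$$W:=\sum_jw_j,\qquad W_i:=\sum_{j:\,i\in I_j}w_j,\qquad C_i:=\sum_{j:\,i\in I_j}w_jh_{ij}^{-1/r}.$$
The ladder *forces* the loss $\delta\ge0$ if
$$W_i>\delta W\quad\forall\,i\qquad\text{and}\qquad\sum_{i=1}^n\Big(\frac{W_i-\delta W}{C_i}\Big)^r>\Lambda.\tag{5.1}$$
It then also forces every smaller loss. Every ladder is of *type* 1. It is of type 2 if each $I_j$ is an interval, and of type 3 if each $I_j$ is an interval containing $1$.

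The *ladder network* has columns $0,\dots,n$ and is built as follows.

1. Lane $j$ has a node $v_{ij}$ in column $i$ if $i\in I_j$ or $i+1\in I_j$.
2. For $i\in I_j$ there is a pipe $(v_{i-1,j},v_{ij})$ with constant $h_{ij}/w_j^r$, called a pipe of layer $i$.
3. Consecutive nodes of lane $j$ that are not joined by a pipe are joined by a frictionless regulator with flow bound $w_j$, directed towards the higher column.
4. The first node of lane $j$ is an entry and its last node is an exit, both of size $w_j$. For type 3 we use instead one new entry of size $W$, joined to all $v_{0j}$ by frictionless valves.
5. The nodes within each column are joined to each other by frictionless valves.

For a ladder of type $k$ this network belongs to $\mathcal N_k$. For $k=2,3$ it has no regulators.

Let $L_i$ consist of the columns $0,\dots,i-1$ and the new entry, if there is one. A path is an *$i$-path* if it starts in $L_i$, ends outside $L_i$, and moves between $L_i$ and its complement only on pipes of layer $i$.

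A path from an entry to an exit can fail to be an $i$-path only by using an entry outside $L_i$, an exit inside $L_i$, or a regulator leaving $L_i$. A lane $j$ with $i\notin I_j$ contains exactly one such element, of size $w_j$. A lane with $i\in I_j$ contains none. Hence in the decomposition of any flow $(q,d)$,
$$\text{the }i\text{-paths have total weight at least }T(d)-W+W_i.\tag{5.2}$$

**Lemma 5.** *If a ladder of type $k$ forces $\delta$, then $\rho_k(\Lambda)\ge\delta$.*

Proof: Close the valves within the columns, and send $w_j$ along lane $j$, starting at potential $1$. The potential falls by $\sum_ih_{ij}\le1$. Thus $T^*(1)=W$.

In an open state of range $\Lambda$, all nodes of column $i$ have a common potential $p_i$. Suppose that the throughput is at least $(1-\delta)W$. By (5.2), the pipes of layer $i$ carry at least $W_i-\delta W>0$ in forward direction. Hence $C_i(p_{i-1}-p_i)^{1/r}\ge W_i-\delta W$. With (5.1) we get $p_0-p_n>\Lambda$, a contradiction. □

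**Lemma 6.** *Every $\delta\in[0,c_r/\Lambda)$ is forced by a ladder of type 1. If $0\le\delta<\frac1n\big(1-(\Lambda/n)^{1/r}\big)$ for a positive integer $n$, then $\delta$ is forced by a ladder of type 2.*

Proof: Let $1\le J\le n$. Take $n$ layers and $n$ lanes of weight $1$, with $I_j:=\{j,\dots,j+J-1\}$ modulo $n$ and $h_{ij}:=1/J$. Then $W=n$, $W_i=J$ and $C_i=J^{1+1/r}$. With $x:=J/n$, condition (5.1) becomes
$$x>\delta\quad\text{and}\quad(x-\delta)^r/x^{r+1}>\Lambda.$$
For the first claim we may increase $\delta$ to a positive rational number below $c_r/\Lambda$. We choose $J$ and $n$ with $x=(r+1)\delta<1$. The quotient then equals $c_r/\delta>\Lambda$. For the second claim take $J=1$. The ladder is of type 2, and the quotient equals $n(1-n\delta)^r>\Lambda$. □

### 5.2 Networks without Flow Bounds

The next lemma is a converse to Lemma 5. Every loss that occurs in a network of arbitrary topology already occurs in a ladder.

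**Lemma 7.** *Let $k\in\{2,3\}$ and $0\le\delta<1$. If a network in $\mathcal N_k$ has $T^o(\Lambda)<(1-\delta)T^*(1)$, then some ladder of type $k$ forces $\delta$.*

Proof: Let $(q,d,\pi)$ be an open complementary state of range $\Lambda$. Choose a state of range $1$ whose vector $d'$ satisfies
$$D:=T(d')-T(d)>\delta\,T(d').$$
Let $q'$ be the path part of its flow, with paths $P_j$ of weights $w_j$. Then $\sum_jw_j=T(d')$, and Lemma 1 gives
$$\sum_{e\in P_j}\alpha_e|q'_e|^r\le1\qquad\forall\,j.\tag{5.3}$$

Let $\Lambda=t_0>t_1>\dots>t_n=0$ be the values of $\pi$ together with $0$ and $\Lambda$. Set $z_i:=t_{i-1}-t_i$ and $U_i:=\{v:\pi_v>t_i\}$ for $i=1,\dots,n$. Let $E_i$ be the set of arcs with exactly one end in $U_i$. Define $I_j$ as the set of those $i$ for which $P_j$ starts in $U_i$ and ends outside $U_i$. The sets $U_i$ increase with $i$, so $I_j$ is an interval. If there is only one entry, it is curtailed because $D>0$. It then has potential $\Lambda$, and every nonempty $I_j$ contains $1$.

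For $i\in I_j$ select an arc $e$ on which $P_j$ leaves $U_i$. The potential $\pi$ falls strictly in a direction in which $e$ admits arbitrarily large flows. So (4.1) gives $|\tau_e|=\alpha_e|q_e|^r>0$. We define
$$h_{ij}:=\alpha_e|q'_e|^r\,\frac{z_i}{|\tau_e|}>0,\qquad\text{so that}\qquad\frac{|q_e|}{|q'_e|}=\Big(\frac{z_i}{h_{ij}}\Big)^{1/r}.$$
For each arc $e$, the $z_i$ with $e\in E_i$ sum to $|\tau_e|$. Hence (5.3) implies $\sum_{i\in I_j}h_{ij}\le1$. The paths with $I_j\ne\emptyset$ are the lanes of our ladder, and $W\le T(d')$.

By Lemma 1, $q$ never flows into $U_i$, so $\partial q(U_i)=\sum_{e\in E_i}|q_e|$. We distribute $|q_e|$ over the paths through $e$ in proportion to their weights and keep only the selected arcs:
$$\partial q(U_i)\ge\sum_jw_j\sum_{e\in P_j\cap E_i}\frac{|q_e|}{|q'_e|}\ge C_iz_i^{1/r}.$$
Also $\partial q'(U_i)\le W_i$, since a path has net outflow $w_j$ from $U_i$ if $i\in I_j$, and at most $0$ otherwise. Lemma 3 now yields
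$$\delta W<D\le W_i-C_iz_i^{1/r}\qquad\forall\,i.$$
In particular $W_i>\delta W$, so every layer has a lane and $C_i>0$. Moreover $((W_i-\delta W)/C_i)^r>z_i$. Since $\sum_iz_i=\Lambda$, this proves (5.1). □

### 5.3 Networks with One Entry

For $0<\delta<1/(r+1)$ let
$$R(\delta):=\theta^r+\theta^{r+1}\ln\frac{1-\delta}{r\delta}.$$
This function decreases strictly from $\infty$ to $\theta^r<1$.

**Lemma 8.** *A loss $\delta\in(0,1/(r+1))$ is forced by a ladder of type 3 if and only if $R(\delta)>\Lambda$.*

Proof: Let a ladder of type 3 force $\delta$. We scale the weights to $W=1$ and set $z_i:=((W_i-\delta)/C_i)^r>0$. Then $\sum_iz_i>\Lambda$ and
$$\delta=\sum_{j:\,i\in I_j}w_j\Big(1-(z_i/h_{ij})^{1/r}\Big)\qquad\forall\,i.\tag{5.4}$$

Define $u$ on $[0,1]$ by $u(x):=(x-\delta)^\theta$ for $x\ge(r+1)\delta$, and linearly with $u(0)=0$ below this point. The linear piece is tangent to the concave function $(x-\delta)^\theta$. Hence $u(x)^{1/\theta}\ge x-\delta$ on $[0,1]$. The linear piece contributes $\theta^r$ to the integral of $(u')^{r+1}$. On the other piece $u'(x)^{r+1}=\theta^{r+1}/(x-\delta)$. Thus $\int_0^1u'(x)^{r+1}\,\mathrm dx=R(\delta)$.

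Assume $R(\delta)\le\Lambda$. Then there are points $0=x_0<\dots<x_n=1$ with $\int_{x_{i-1}}^{x_i}u'(x)^{r+1}\,\mathrm dx<z_i$ for all $i$. Let $\ell_i:=x_i-x_{i-1}$, and consider a lane with $I_j=\{1,\dots,b\}$. We apply Hölder's inequality twice and use $\theta/r=1-\theta$ and $\sum_ih_{ij}\le1$:
$$u(x_b)<\sum_{i\le b}\ell_i^\theta z_i^{1-\theta}=\sum_{i\le b}\Big(\ell_i(z_i/h_{ij})^{1/r}\Big)^\theta h_{ij}^{1-\theta}\le\Big(\sum_{i\le b}\ell_i(z_i/h_{ij})^{1/r}\Big)^\theta.$$
It follows that
$$\sum_{i\in I_j}\ell_i\Big(1-(z_i/h_{ij})^{1/r}\Big)<x_b-u(x_b)^{1/\theta}\le\delta.$$
Multiply by $w_j$ and sum over $j$. By (5.4) the left side becomes $\delta\sum_i\ell_i=\delta$, a contradiction. Hence $R(\delta)>\Lambda$.

Conversely, let $R(\delta)>\Lambda$. Define $Y>1$ by $Y^{1/\theta}=(1-\delta)/(r\delta)$, so that $R(\delta)=\theta^r(1+\ln Y)$. For $n\ge2$ set $y_0:=0$ and $y_i:=Y^{(i-1)/(n-1)}$ for $i=1,\dots,n$. Take $n$ lanes with
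$$I_j:=\{1,\dots,j\},\qquad h_{ij}:=\frac{y_i-y_{i-1}}{y_j},$$
$$w_j:=(r+1)\int_{y_j}^{y_{j+1}}y^{-2-1/r}\,\mathrm dy\quad(j<n),\qquad w_n:=(r+1)Y^{-1/\theta}.$$
Then $W_i=ry_i^{-1/\theta}+Y^{-1/\theta}$ and $\delta W=\delta W_1=Y^{-1/\theta}$. So $W_i-\delta W=ry_i^{-1/\theta}>0$. Furthermore,
$$(y_i-y_{i-1})^{1/r}C_i=\sum_{j\ge i}w_jy_j^{1/r}\le(r+1)\Big(\int_{y_i}^Yy^{-2}\,\mathrm dy+\frac1Y\Big)=\frac{r+1}{y_i}.$$
The sum in (5.1) is therefore at least
$$\theta^r\sum_{i=1}^n\Big(1-\frac{y_{i-1}}{y_i}\Big)=\theta^r\Big(1+(n-1)\big(1-Y^{-1/(n-1)}\big)\Big).$$
This tends to $R(\delta)>\Lambda$ as $n\to\infty$. □

**Theorem 3.** *For all $\Lambda\ge1$,*
$$\rho_1(\Lambda)=\frac{c_r}\Lambda,\tag{5.5a}$$
$$\max_{n\ge1}\ \frac1n\Big(1-(\Lambda/n)^{1/r}\Big)\le\rho_2(\Lambda)\le\frac{c_r}\Lambda,\tag{5.5b}$$
$$\rho_3(\Lambda)=\Big(1+r\exp\frac{\Lambda-\theta^r}{\theta^{r+1}}\Big)^{-1}.\tag{5.5c}$$
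*The maximum in* (5.5b) *is over integers, and the two bounds coincide if $\Lambda/\theta^r$ is an integer. For $k=1,2,3$, every $\delta\in[0,\rho_k(\Lambda))$ is forced by a ladder of type $k$.*

Proof: Theorem 2 and Lemmas 5 and 6 give (5.5a) and (5.5b). For $n=\Lambda/\theta^r$ the term on the left of (5.5b) is $(1-\theta)/n=c_r/\Lambda$.

The right side of (5.5c) is the solution $\sigma$ of $R(\sigma)=\Lambda$. By Lemma 8, ladders of type 3 force every loss below $\sigma$, but not $\sigma$ itself. Lemma 5 gives $\rho_3(\Lambda)\ge\sigma$, and Lemma 7 gives $\rho_3(\Lambda)\le\sigma$.

The last claim follows from Lemma 6 for $k=1$ and from Lemma 7 for $k=2,3$. □

## 6 Hardness of Improving on the Open Network

In a ladder network it is obvious which valves to close. We now replace each column by a device in which the lanes can be kept apart only by solving a satisfiability problem.

### 6.1 Couplers

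Let $\varphi$ be a formula in conjunctive normal form. We may assume that it contains the clause $x\vee\neg x$ for every variable $x$.

A *stage* for a given set of lanes is built as follows. Each lane has a row of *junction nodes*, from a *start node* to an *end node*, with one gap for each clause. For each literal of the clause, the gap is bridged by a *branch*, which is a path of frictionless valves. Any two branches that lie in different lanes and belong to complementary literals are connected by a *link*. A link is a pipe with a large constant $\alpha$ between inner nodes of the two branches. The lengths of the branches are chosen so that each inner node is the end of exactly one link.

This encoding follows the classical reductions for paths with forbidden pairs and for induced paths, see Gabow et al. [11] and Bienstock [3]. The links of a single stage will be too weak to carry a significant flow. Their effect accumulates over a *coupler*, which consists of $N$ stages in series. In each lane, the end node of one stage is the start node of the next.

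In a given state, a *passage* through a stage is a path of open valves from the start node to the end node of one lane. It contains one branch for each clause, and the potential is constant on it. For $\eta>0$, a stage is *$\eta$-quiet* if $|\tau_e|\le\eta$ on all its links.

**Lemma 9.**

1. *Let $\varphi$ be satisfiable, and let a flow value and a potential be prescribed for each lane. Then a stage can be operated so that each lane carries its flow, all its junction nodes have its potential, and no link carries flow. Only the prescribed potentials occur in the stage.*
2. *Let $\varphi$ be unsatisfiable. Then the potentials of any two passages through an $\eta$-quiet stage differ by at most $\eta$.*

Proof: For the first claim, fix a satisfying assignment. In each lane and for each clause, open one branch with a true literal, and close all valves on the other branches. The open branches receive the flow and the potential of their lane. No link has both ends on open branches. If one end is on an open branch, give the other end the same potential. If neither is, give both ends the potential of the first lane. Then all links have zero flow.

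For the second claim, two passages in the same lane share their start node. So let them lie in different lanes. The branches of the first passage in the clauses $x\vee\neg x$ define a truth assignment. Some clause is false under this assignment. The branch of the second passage in that clause is complementary to a branch of the first passage. Hence a link joins the two passages. □

### 6.2 The Reduction

**Theorem 4.** *Fix rational numbers $r\ge1$ and $\Lambda\ge1$, an index $k\in\{1,2,3\}$, and $0\le\delta<\rho_k(\Lambda)$. For networks in $\mathcal N_k$ it is NP-hard to distinguish the following two cases.*

1. *Some state of range $1$ transports the whole nomination.*
2. *Every state of range $\Lambda$ has throughput less than $(1-\delta)S$.*

*For $k=2,3$ this holds already for networks of pipes and frictionless valves.*

Proof: **Construction.** By Theorem 3, some ladder of type $k$ forces $\delta$. The inequalities (5.1) are strict. We may therefore perturb the $w_j$ and slightly decrease the $h_{ij}$ so that all $w_j$ and $h_{ij}/w_j^r$ are rational. We also choose a rational $\eta>0$ with
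$$W_i-\delta W-\eta>0\quad\forall\,i\qquad\text{and}\qquad\sum_{i=1}^n\Big(\frac{W_i-\delta W-\eta}{C_i}\Big)^r>\Lambda+2n\eta.\tag{6.1}$$
These data do not depend on $\varphi$.

In the ladder network, replace column $i$ and the valves within it by a coupler $K_i$ for the lanes that occur in this column. The arc that entered $v_{ij}$ along its lane, or the entry at $v_{ij}$, is attached to the first node of lane $j$ in $K_i$. The leaving arc, or the exit, is attached to the last node. The new network lies in $\mathcal N_k$ and has $S=W$. Statement (5.2) remains valid, with couplers in place of columns.

Let $M\ge1$ bound the number of links in a stage. It is at most quadratic in the length of $\varphi$. Choose integers
$$\alpha\ge\Lambda\big((n+1)M/\eta\big)^r,\qquad N>\Lambda W\alpha^{1/r}\eta^{-1-1/r}\tag{6.2}$$
of polynomial magnitude. The network can then be constructed in polynomial time.

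**Satisfiable formulas.** By Lemma 9, the lanes can be operated independently. Lane $j$ starts at potential $1$, carries $w_j$, and loses $\sum_ih_{ij}\le1$. So the first case holds.

**Unsatisfiable formulas.** Suppose that a state of range $\Lambda$ has throughput at least $(1-\delta)W$. Decompose its flow into paths and cycles. By Lemma 1, the potential does not increase along any of the paths.

*Step 1: every coupler has a quiet stage.* A link with $|\tau_e|>\eta$ has $\alpha|q_e|^{r+1}>\eta^{1+1/r}\alpha^{-1/r}$. By Lemma 1, these terms sum to at most $\Lambda W$. By the choice of $N$, each $K_i$ thus contains an $\eta$-quiet stage $Z_i$.

A link carries at most $(\Lambda/\alpha)^{1/r}$. By the choice of $\alpha$, the links of $Z_0,\dots,Z_n$ together carry at most $\eta$. Call a path *regular* if it avoids these links. From (5.2) we obtain, for $i=1,\dots,n$, that
$$\text{the regular }i\text{-paths have total weight at least }W_i-\delta W-\eta>0.\tag{6.3}$$

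*Step 2: a regular $i$-path contains a passage through $Z_{i-1}$ before its first pipe of layer $i$, and a passage through $Z_i$ after its last one.* Let $X$ consist of the end nodes of $Z_{i-1}$ and all nodes in later stages of $K_{i-1}$. This set contains the tails of all pipes of layer $i$, and it contains no entry. So the path enters $X$ before it uses a pipe of layer $i$. Apart from these pipes, the arcs with exactly one end in $X$ are valves of $Z_{i-1}$ and regulators leaving $L_i$. An $i$-path avoids the latter. Hence it first reaches $X$ on a valve of $Z_{i-1}$.

Trace the path backwards from there. The nodes of $Z_{i-1}$ other than its start and end nodes are not entries, and they meet only arcs of this stage. The path uses no link of the stage. So it has come along valves of one lane from the start node of that lane. These valves carry flow and are open, so they form a passage.

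The second passage is found symmetrically. Let $X'$ consist of the start nodes of $Z_i$ and all nodes in earlier stages of $K_i$. After its last pipe of layer $i$ the path is in $X'$, which contains no exit. All regulators attached to $X'$ come from $L_i$. So the path leaves $X'$ for the last time on a valve of $Z_i$. It then follows this lane to the end node of the stage.

*Step 3: the layers need too much potential.* By (6.3) and Step 2, every $Z_i$ has a passage. Let $p_i$ be the potential of one of them. By Lemma 9, every passage through $Z_i$ has a potential within $\eta$ of $p_i$.

Consider a pipe of layer $i$ that is used by a regular $i$-path. By Step 2, both its end potentials lie between $p_i-\eta$ and $p_{i-1}+\eta$. Thus its potential difference is at most $z_i:=p_{i-1}-p_i+2\eta$ in absolute value. If it belongs to lane $j$, it carries at most $w_j(z_i/h_{ij})^{1/r}$. Every regular $i$-path uses such a pipe, so (6.3) gives
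$$W_i-\delta W-\eta\le C_iz_i^{1/r}.$$
Consequently,
$$\sum_{i=1}^n\Big(\frac{W_i-\delta W-\eta}{C_i}\Big)^r\le\sum_{i=1}^nz_i=p_0-p_n+2n\eta\le\Lambda+2n\eta.$$
This contradicts (6.1), so the second case holds. □

We can now state the main result.

**Theorem 5.** *Fix rational numbers $r\ge1$ and $\Lambda\ge1$, and let $k\in\{1,2,3\}$. For every network in $\mathcal N_k$, each optimal solution of* (4.3) *is the flow of a state of range $\Lambda$ with throughput at least $(1-\rho_k(\Lambda))\,T^*(1)$. For rational data, such a flow can be computed up to an error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*For fixed $0\le\delta<\rho_k(\Lambda)$, no polynomial algorithm returns a number between $(1-\delta)T^*(1)$ and $T^*(\Lambda)$ for all networks in $\mathcal N_k$, unless* P = NP.

Proof: The first part follows from Lemma 2, Theorem 1 and the definition of $\rho_k$. For the second, apply Theorem 4 with a rational $\delta'$ strictly between $\delta$ and $\rho_k(\Lambda)$. The returned number would exceed $(1-\delta')S$ in the first case, and it would be at most $(1-\delta')S$ in the second. □

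Table 1 lists the thresholds for the original potential bounds.

| exponent | all networks, $\mathcal N_1$ | no flow bounds, $\mathcal N_2$ | one entry and no flow bounds, $\mathcal N_3$ |
|---|---|---|---|
| $r=1$ | $3/4$ | $3/4$ | $1-\frac1{1+e^2}\approx0.881$ |
| $r=1.852$ | $\approx0.842$ | between $0.842$ and $0.844$ | $\approx0.924$ |
| $r=2$ | $23/27\approx0.852$ | between $23/27$ and $\frac{2+\sqrt2}4\approx0.854$ | $1-\frac1{1+2e^{15/8}}\approx0.929$ |

**Table 1.** The approximation thresholds $1-\rho_k(1)$ of the throughput problem, assuming P ≠ NP.

By (5.5c), $\rho_3(\Lambda)>0$ for every $\Lambda$. Theorem 4 with $\delta=0$ therefore has a consequence for the domain relaxation. The smallest potential range in which the whole nomination can be transported is NP-hard to approximate within any constant factor, even with one entry and only pipes and valves.

## 7 Compressors and Individual Potential Bounds

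Now let each node have its own bounds $\underline\pi_v\le\pi_v\le\overline\pi_v$. We also allow compressors without flow bounds. A compressor $e$ with maximal lift $b_e\ge0$ has either $q_e=0$, or $q_e>0$ and $\Phi_e(q_e)-b_e\le\tau_e\le\Phi_e(q_e)$. We set
$$A:=\min_v\overline\pi_v-\max_v\underline\pi_v,\qquad H:=\max_v\overline\pi_v-\min_v\underline\pi_v+\sum_{\text{compressors }e}b_e.$$

**Theorem 6.** *Let $A>0$ and $\lambda:=A/H$. Solve* (4.3) *with $\Lambda=A$ and with $Q_e=[0,\infty)$ for the compressors. The result is the flow of a feasible state. Its throughput is at least the optimum times $1-c_r/\lambda$ if $\lambda\ge\theta^r$, and at least the optimum times $\lambda^{1/r}$ otherwise.*

Proof: Treat the compressors as regulators without flow bounds and apply Lemma 2. By (4.1), each compressor has $q_e=0$ or $\tau_e=\Phi_e(q_e)$, which is admissible. Adding $\max_v\underline\pi_v$ to all potentials moves them inside the individual bounds.

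Let $(q',d')$ be the path part of the flow of any feasible state. Along each of its paths, $\sum_e\alpha_e|q'_e|^r\le H$. Summing with the path weights gives $\sum_{e\in E}\alpha_e|q'_e|^{r+1}\le H\,T(d')$. For $x\in[0,1]$, Lemma 4 applied to the flow $(xq',xd')$ shows that the computed throughput is at least $(x-c_rx^{r+1}/\lambda)\,T(d')$. Take $x:=\min\{1,\lambda^{1/r}/\theta\}$. □

We do not claim that Theorem 6 is sharp. Some assumption on the bounds is necessary, however.

**Theorem 7.** *With arbitrary individual potential bounds, the maximum throughput of a network of pipes, valves and regulators with flow bounds is NP-hard to approximate within any constant factor.*

Proof: Fix $m\ge2$. Take $N$ disjoint stages with lanes $1,\dots,m$, each with at most $M$ links. In each lane, join an entry of size $1$ to the first stage, and each stage to the next, by frictionless regulators with flow bound $1$. The last node of the lane is an exit of size $1$. The junction nodes of lane $j$ have their potential fixed to $j$. All other nodes have the bounds $0$ and $m$. Choose integers $\alpha\ge m(2M)^r$ and $N>m^2\alpha^{1/r}2^{1+1/r}$ of polynomial magnitude. Closing all active elements gives a feasible state with throughput $0$.

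If $\varphi$ is satisfiable, Lemma 9 gives throughput $m$. Otherwise consider any feasible state. As in Step 1 above, some stage is $\frac12$-quiet, and its links together carry at most $\frac12$. Every path that avoids these links enters the stage through the regulator of some lane $j$ and contains a passage of potential $j$. By Lemma 9, all such paths use the same lane. So they have total weight at most $1$, and the throughput is at most $\frac32$. Since $m$ was arbitrary, the claim follows. □

## 8 Conclusions

The flow conservation relaxation was introduced in [10] to test single leaves of a search tree. For horizontal networks without compressors, with common potential bounds and with flow bounds only on regulators, one such relaxation approximates the throughput over the whole tree. Unless P = NP, no polynomial algorithm has a better constant guarantee. The domain relaxation behaves differently on the whole problem: the potential range it needs admits no constant-factor approximation under the same assumption.

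Some questions remain open. For gas and water, $\rho_2(1)$ is the exact hardness threshold for the loss, but we know its value only within the bounds (5.5b). Our hard instances contain pipes that cannot be closed, and they are in general not planar. Better algorithms may therefore exist when every pipe has a valve, or when the network is planar. Finally, we have not determined the threshold for networks with compressors.

## References

1. R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.
2. L. F. Ayala and S. Blumsack. The Braess paradox and its impact on natural-gas-network performance. *Oil and Gas Facilities*, 2(3), 2013.
3. D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Mathematics*, 90:85–92, 1991.
4. G. Birkhoff and J. B. Diaz. Non-linear network problems. *Quarterly of Applied Mathematics*, 13(4):431–443, 1956.
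5. P. Börner, M. Klimm, A. Lutz, M. E. Pfetsch, M. Skutella, and L. Strubberg. Valid cuts for the design of potential-based flow networks. arXiv:2503.22327, 2025.
6. B. Calvert and G. Keady. Braess's paradox and power-law nonlinearities in networks. *Journal of the Australian Mathematical Society, Series B*, 35:1–22, 1993.
7. M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc. Solving the pipe network analysis problem using optimization techniques. *Management Science*, 24(7):747–760, 1978.
8. J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29(4):961–976, 2004.
9. J. Deuerlein, O. Piller, S. Elhay, and A. R. Simpson. Content-based active-set method for the pressure-dependent model of water distribution systems. *Journal of Water Resources Planning and Management*, 145(1), 2019.
10. A. Fügenschuh and J. Humpola. A unified view on relaxations for a nonlinear network flow problem. ZIB-Report 13-31, Zuse Institute Berlin, 2013.
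11. H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.
12. M. Groß, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella. Algorithmic results for potential-based flows: Easy and hard cases. *Networks*, 73(3):306–324, 2019.
13. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
14. K. Lehmann, A. Grastien, and P. Van Hentenryck. The complexity of DC-switching problems. arXiv:1411.4369, 2014.
15. J. J. Maugis. Etude de réseaux de transport et de distribution de fluide. *RAIRO Operations Research*, 11(2):243–248, 1977.
16. S. Misra, M. Vuffray, and M. Chertkov. Maximum throughput problem in dissipative flow networks with application to natural gas systems. arXiv:1504.02370, 2015.
17. T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2):341–364, 2003.
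18. T. Roughgarden. On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72(5):922–953, 2006.
19. M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910, 2015.
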